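# Learning from regret preferences when annotators disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

Knox et al. (2022) model human preferences between trajectory segments by each segment's regret, and they prove that one person's regret preferences identify that person's optimal policies. Real datasets pool labels from people with different reward functions. We ask what survives this pooling, and find that regret remains the better model for *generating* preferences but becomes the worse model for *learning* from them.

Pooled regret preferences determine a policy whose mean regret is within a factor $\kappa=(B/2)\coth(B/2)$ of the best possible, where $B$ bounds the regret of one segment. This factor is optimal and independent of the horizon. Pooled partial return preferences permit no finite factor. Yet fitting the regret model to just two regret annotators can give a policy that is arbitrarily worse for both than an available alternative. Standard reward learning on single transitions, which wrongly assumes partial return, stays within a horizon-independent factor for every MDP and population. Finally, any such guarantee requires comparisons between segments with different start states.

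## 1 Introduction

Reinforcement learning from human feedback (RLHF) usually assumes that people compare trajectory segments by **partial return**, the reward summed along each segment (Christiano et al., 2017). Knox et al. (2022) argue that **regret** is a better description of people and a more informative basis for preferences. Their theory concerns a single reward function. Their ethical statement calls it "convenient-but-flawed" to assume that different people's preferences can simply be combined. This paper determines what happens when they are.

Pooling regret raises a difficulty of its own, because each annotator's regret assumes that *this annotator's* optimal policy will be followed afterwards. Suppose a van can pay a toll or drive through town, where its two owners disagree at every junction. Each owner considers the toll a mistake and considers entering town optimal. Nonetheless, paying the toll can be far better for both than any even-handed route through town.

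This optimism is familiar from methods that average optimal action values (Littman et al., 1995; Russell & Zimdars, 2003). Here, however, the learner has neither the individual value functions nor the rewards. It sees only anonymous, noisy comparisons.

The closest work falls into two groups. The first studies a single annotator. Knox et al. (2023) show that a partial return learner given regret preferences learns the optimal advantage function. They conclude that acting greedily on this function is more appropriate than planning with it as a reward. We show that the conclusion reverses for two annotators. Marklund & Van Roy (2024) study other mismatches between an annotator and a learner.

The second group studies heterogeneous annotators in one-step problems. There, Bradley–Terry fitting ranks alternatives by Borda score (Siththaranjan et al., 2024). Gölz et al. (2025) find the optimal approximation of mean utility, and Brodkey et al. (2026) give groupwise guarantees. The constant $\kappa$ and the linearization behind it come from Gölz et al. Their upper bound for RLHF concerns the top-ranked alternative. Planning adds fitted rewards along trajectories, so we must control the fitted values as well as their order. Our main tool is a convexity property of the Bradley–Terry fit (Lemma 4.1).

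Our contributions are as follows.

1. We find the exact guarantee available from pooled regret preferences, and prove that pooled partial return preferences give none (Section 3).
2. We prove that learning with the regret model has no guarantee, even with two annotators who follow that model exactly (Section 4.1).
3. We prove that standard RLHF on single transitions does have a guarantee, independent of the horizon, the state space and the population size (Section 4.2).
4. We prove that comparisons from a common start state give no such guarantee, and we find their exact asymptotic cost in tasks with two actions (Section 5).

## 2 Preference models for a population of annotators

The learner knows a finite MDP without its reward function. Transitions may be stochastic, and each state has its own set of at most $|A|$ actions. The task is undiscounted. Every trajectory reaches an absorbing state $\bot$ within $H$ steps, and $\bot$ has one action, with reward $0$. Policies may be randomized and history-dependent.

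**Segments.** A segment has $n$ transitions and is padded with transitions at $\bot$ if it terminates early. Let $X$ be the set of segments. It includes the **idle segment** $\sigma_\bot$, which stays at $\bot$.

**Regret.** For a reward function $r$, let $R_r(s,a)=V_r^*(s)-Q_r^*(s,a)$, and let $R_r(\sigma)$ be its sum along $\sigma$. We use two standard facts.

- **(F1)** The expected return of a policy $\pi$ falls short of the optimum by $\mathbb E_\pi\sum_t R_r(s_t,a_t)$ (Kakade & Langford, 2002).
- **(F2)** A table $R\ge0$ is the regret of some reward function exactly when $\min_aR(s,a)=0$ at every state. For such a table, $r=-R$ has $V_r^*=0$ and $R_r=R$.

**Populations.** A population is a finitely supported distribution over reward functions. It is **$B$-bounded** if $R_r(\sigma)\le B$ for every annotator $r$ and segment $\sigma$. Define

$$\bar R=\mathbb E_rR_r,\qquad L(\pi)=\mathbb E_\pi\sum_t\bar R(s_t,a_t),\qquad L^*=\min_\pi L(\pi).$$

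By (F1), minimizing $L$ is the same as maximizing the annotators' mean return. Thus $L^*$ is the mean regret that their disagreement makes unavoidable.

**Preferences.** Let $h(u)=\tanh(u/2)=2\,\mathrm{logistic}(u)-1$. For a pair $(\sigma_1,\sigma_2)$, the label $Y$ is $+1$ if $\sigma_2$ is preferred and $-1$ otherwise. Under the regret model, a randomly drawn annotator's label has mean

$$m(\sigma_1,\sigma_2)=\mathbb E_r\,h\big(R_r(\sigma_1)-R_r(\sigma_2)\big).$$

The partial return model replaces $R_r(\sigma)$ with the negated sum of rewards along $\sigma$. An infinite, exhaustive, anonymous dataset reveals exactly the function $m$.

Throughout, $\kappa=B/(2h(B))=(B/2)\coth(B/2)$. Concavity gives

$$\frac{u}{2\kappa}\le h(u)\le\frac u2\qquad(0\le u\le B).\tag{1}$$

## 3 Theoretical comparison of preference generators

We first ask what pooled preferences reveal, allowing any learning algorithm.

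**Definition 3.1 (Ratio of a learner).** Fix $n$ and $B>0$. A learner maps the MDP and the preference data to a possibly random policy $\hat\pi$. It has **ratio** $\rho$ if $\mathbb E L(\hat\pi)\le\rho L^*$ for every MDP, of any horizon, and every $B$-bounded population.

A learner with finite ratio returns an optimal policy whenever the annotators share one. The definition therefore extends the goal of identifiability to populations.

To **plan with** a cost $c:X\to\mathbb R$ satisfying $c(\sigma_\bot)=0$, cut each trajectory into consecutive segments and minimize their expected total cost. For $n=1$, this is ordinary planning with reward $-c$.

**Lemma 3.1 (Proportional costs suffice).** If $\alpha\bar R\le c\le\rho\alpha\bar R$ on $X$ for some $\alpha>0$, then planning with $c$ gives $L(\hat\pi)\le\rho L^*$.

**Proof.** Let $C(\pi)$ be the expected total cost. Summing over consecutive segments gives $\alpha L\le C\le\rho\alpha L$. Hence $\alpha L(\hat\pi)\le C(\hat\pi)\le C(\pi)\le\rho\alpha L(\pi)$ for every $\pi$. ∎

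### 3.1 Pooled regret preferences determine an approximately best policy.

**Theorem 3.1 (The optimal ratio is $\kappa$).** For regret annotators and every $n$ and $B$, planning with $c(\sigma)=m(\sigma,\sigma_\bot)$ has ratio $\kappa$. No learner has a smaller ratio.

**Proof.** Every annotator assigns zero regret to $\sigma_\bot$, so $c(\sigma)=\mathbb E_rh(R_r(\sigma))$. By (1), $\bar R/(2\kappa)\le c\le\bar R/2$, and Lemma 3.1 applies.

For the lower bound, we balance rare strong preferences against common weak ones, as Gölz et al. do. The start state offers a choice of $M$ rooms, each with two terminating actions. Fix $0<\varepsilon<B$ and a hidden room $j$. Set $u_j=\varepsilon$, and $u_l=B$ for $l\ne j$.

For each action $x$ in room $l$, a fraction $\eta/h(u_l)$ of annotators give reward $-u_l$ to $x$ and $0$ to everything else. Take $\eta>0$ small enough that these fractions sum to at most one. The remaining annotators have zero reward.

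The annotators who dislike $x$ contribute $\eta(\mathbf 1[x\in\sigma_1]-\mathbf 1[x\in\sigma_2])$ to $m(\sigma_1,\sigma_2)$. So $m$ does not depend on $j$, and for some $j$ the learner enters room $j$ with probability at most $1/M$. That room has mean regret $\eta\varepsilon/h(\varepsilon)$, and every other room has mean regret $2\kappa\eta$. The ratio is therefore at least $(1-1/M)\,2\kappa h(\varepsilon)/\varepsilon$, which tends to $\kappa$ as $M\to\infty$ and $\varepsilon\to0$. ∎

Short segments matter here. If each action has regret at most $B_0$, single transitions give a ratio depending only on $B_0$. For whole trajectories, the corresponding bound has $B=HB_0$ and grows linearly with $H$.

The guarantee also holds approximately with finite data. Suppose $N$ random annotators compare each segment with $\sigma_\bot$, and we plan with the empirical means. By Hoeffding's inequality, with probability at least $1-\delta$,

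$$L(\hat\pi)\le\kappa L^*+4\kappa\lceil H/n\rceil\sqrt{2\ln(2|X|/\delta)/N}.$$

### 3.2 Pooled partial return preferences can conceal a unanimous choice.

**Theorem 3.2 (Partial return permits no finite ratio).** For every $n$ and $B$, no learner has finite ratio for partial return annotators. This holds even with three annotators who agree on the return of every complete trajectory.

**Proof.** Define $u$ by $2h(u)=h(B)$. Strict concavity gives $0<u<B/2$. At the start, the agent either stops or enters a corridor of forced moves. The corridor has three marked transitions, $n$ steps apart, so no segment contains two of them.

Annotator $i\in\{1,2,3\}$ gives reward $B$ to marked transition $i$ and $-u$ to the other two. All other rewards are $0$. Every annotator values the corridor at $B-2u>0$, and the population is $B$-bounded.

When two segments contain different marked transitions, the annotators' return differences are $B+u$, $-(B+u)$ and $0$, so $m=0$. When only one segment contains a marked transition, $m=\pm(h(B)-2h(u))/3=0$. All other pairs are tied for everyone.

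Thus $m\equiv0$. Negating every reward leaves $m\equiv0$ but makes stopping strictly better for everyone. Both populations have $L^*=0$, and any learner has positive expected regret on one of them. ∎

The difference between the models lies in their signs. Pooling distorts the magnitude of each term in a sum. Rewards can cancel, so the distortion can reverse their total. Regrets are nonnegative, so a bounded relative error in each term remains a bounded relative error in the total.

## 4 Results on learning reward functions

We now assume regret annotators and study learners that minimize cross-entropy. The two segments in a pair are drawn independently from a distribution $\mu$ with full support on $X$. **Uniform sampling** draws the start state and the actions uniformly, as in the synthetic experiments of Knox et al. (2022), with $\bot$ also allowed as a start state.

For a cost $c$, define

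$$b_c(\sigma)=\mathbb E_{\sigma'\sim\mu}\,h\big(c(\sigma)-c(\sigma')\big),\qquad\bar b=\mathbb E_r\,b_{R_r}.$$

Since $h$ is odd, $\mathbb E_\mu\bar b=0$. Predict $Y=+1$ with probability $\mathrm{logistic}(c(\sigma_1)-c(\sigma_2))$. The identity $\ln(1+e^{-Yz})=\ln(2\cosh(z/2))-Yz/2$ gives the expected loss and its gradient:

$$\ell(c)=\mathbb E\ln\Big(2\cosh\frac{c(\sigma_1)-c(\sigma_2)}2\Big)-\mathbb E_\mu[\bar b\,c],\qquad
\frac{\partial\ell}{\partial c(\sigma)}=\mu(\sigma)\big(b_c(\sigma)-\bar b(\sigma)\big).\tag{2}$$

All pooled preference probabilities lie strictly between $0$ and $1$. So $\ell$ is strictly convex and coercive modulo additive constants.

**The two learners.** The **regret learner** minimizes $\ell(R_{\hat r})$ over all reward functions $\hat r$ and returns an optimal policy for $\hat r$. This is the method of Knox et al. (2022) with exact regret.

The **segment-cost learner** minimizes $\ell(c)$ over all $c$ with $c(\sigma_\bot)=0$ and plans with the minimizer $\hat c$. For $n=1$, it is exactly standard RLHF: fit a reward with the partial return model, holding the absorbing reward at $0$, and then optimize that reward.

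### 4.1 Learning with the regret model can harm every annotator.

**Theorem 4.1 (The regret learner has no finite ratio).** For every $n$, $B$ and integer $J\ge1$, there are a deterministic MDP of horizon $2Jn+1$ and a $B$-bounded population of two annotators with the following property. Under uniform sampling, the regret learner's policy gives each annotator regret $JB/2$. Another policy gives each of them regret $B$.

**Proof.** Arrange states $s_0,\dots,s_{2Jn},\bot$ in a line. At $s_0$, the action *toll* terminates and the action *town* moves to $s_1$. Junction $j$ is the state $s_{jn}$, for $1\le j\le2J$. It has two actions, *mild* and *harsh*, both of which move forward. All other moves are forced. Use (F2) to give two equally weighted annotators these pairs of regrets.

| State | First action | Second action |
|---|---|---|
| $s_0$ | town: $(0,0)$ | toll: $(B,B)$ |
| odd junction | mild: $(0,B/2)$ | harsh: $(B,0)$ |
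| even junction | mild: $(B/2,0)$ | harsh: $(0,B)$ |

No segment contains two decisions, so the population is $B$-bounded. The toll gives each annotator regret $B$. Always taking the first action gives each regret $JB/2$. We show that the regret learner does the latter.

The two actions at any decision are equally likely to appear in a sampled segment, and so are all $4J$ junction actions. Hence the strictly increasing function $\varphi(u)=\mathbb E_{\sigma'}h(u-R_r(\sigma'))$ is the same for both annotators. The value of $\bar b$ on a segment is

- $\varphi(0)$ if it contains town or no decision,
- $\varphi(B)$ if it contains toll,
- $(\varphi(0)+\varphi(B/2))/2$ if it contains mild, and
- $\omega=(\varphi(0)+\varphi(B))/2$ if it contains harsh.

Town and toll average to $\omega$. The remaining values are at most $\omega$, some strictly so. Since $\mathbb E_\mu\bar b=0$, we get $\omega>0$. At every decision, therefore, the second action's value of $\bar b$ is positive and exceeds the first action's.

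By (F2), the learner assigns to each decision a pair of nonnegative regrets, at least one of which is zero. This set is closed, so a minimizer $c$ exists.

Suppose a first action had positive fitted regret. Exchanging the two regrets at that decision would preserve the distribution of $c(\sigma)$, and hence the first term of $\ell$ in (2). It would strictly increase $\mathbb E_\mu[\bar b\,c]$, contradicting minimality.

So every first action has fitted regret zero. Suppose a second action did too. The segments containing it would have $c=0$, and therefore $b_c\le0<\bar b$. Raising its regret slightly is feasible and would lower the loss by (2).

Thus every minimizer makes the first action uniquely optimal at every decision. ∎

For $n=1$, acting greedily on $-\hat c$ fails in the same way, because $b_{\hat c}=\bar b$ implies that $\hat c$ and $\bar b$ order actions identically.

**Discussion.** The quantity $\min_a\bar R(s,a)$ measures disagreement at $s$. It is zero exactly when some action there is optimal for everyone. By (F2), the regret model must set its estimate of this quantity to zero, which removes the reason to avoid contested states. Greedy action selection ignores the same quantity.

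A planner uses it correctly. In expectation over the next state, $-\bar R$ is the population's mean reward shaped by the potential $\mathbb E_rV_r^*$ (Ng et al., 1999). It remains to show that a misspecified logistic fit stays close enough to $\bar R$.

### 4.2 Learning with the partial return model has a horizon-independent guarantee.

Let $p=\min_r\mu\{\sigma:R_r(\sigma)=0\}$. When actions are sampled uniformly, $p\ge|A|^{-n}$, whatever the distribution of start states.

**Theorem 4.2 (Guarantee for the mismatched learner).** For every MDP, every $\mu$ and every $B$-bounded population of regret annotators, the segment-cost learner satisfies

$$L(\hat\pi)\le\min\Big\{\kappa\cosh^2\frac B2,\ \frac{2\kappa^2}{p}\Big\}\,L^*.$$

In particular, standard RLHF on uniformly sampled single transitions has ratio at most $2|A|\kappa^2$. For small $B$, its ratio is at most $1+B^2/3+O(B^4)$. The regret learner's ratio is infinite however small $B$ is.

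The obstacle in the proof is that the logistic function saturates. A small error in a fitted probability could correspond to a large error in a fitted cost. The next lemma bounds the fitted costs. Write $\operatorname{span}(c)=\max c-\min c$.

**Lemma 4.1 (Pooling never widens a Bradley–Terry fit).** For any finitely supported distribution of vectors $c^i\in\mathbb R^X$, the equation $b_c=\mathbb E_i\,b_{c^i}$ has a solution, unique up to an additive constant. It satisfies

$$\operatorname{span}(c)\le\mathbb E_i\operatorname{span}(c^i).$$

**Proof.** Existence and uniqueness follow by minimizing (2) with $\bar b=\mathbb E_ib_{c^i}$. In particular, the set of all vectors $b_c$ is convex. By Jensen's inequality, it suffices to show that $\operatorname{span}(c)$ is a convex function of $b_c$.

Let $b_{c(t)}$ be affine in $t\in[0,1]$, with one coordinate of $c(t)$ fixed at zero. The Hessian of (2) is the Laplacian

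$$(\Lambda v)_x=\sum_yW_{xy}(v_x-v_y),\qquad W_{xy}=\mu_x\mu_y\,h'(c_x-c_y)>0.$$

It is positive definite modulo constants, so $c(t)$ is real analytic by the inverse function theorem.

Merge coordinates that coincide for all $t$, adding their weights. If one coordinate remains, the span is identically zero. Otherwise, the coordinates are distinct for all but finitely many $t$. Fix a $t$ at which they are distinct, and label them $c_1<\dots<c_d$. Differentiating $b_{c(t)}$ twice gives

$$(\Lambda\ddot c)_x=\sum_yF_{xy},\qquad F_{xy}=-\mu_x\mu_y\,h''(c_x-c_y)(\dot c_x-\dot c_y)^2.$$

Here $F_{xy}=-F_{yx}$. Also $F_{xy}\ge0$ for $x>y$, because $h$ is concave on $[0,\infty)$.

Consider the Markov chain that moves from $x$ to $y$ with probability proportional to $W_{xy}$, including $y=x$. Let $v_x$ be its probability of reaching $d$ before $1$.

We claim that $v$ is nondecreasing. Since $(\ln h')'=-h$, the function $h'$ is log-concave. So for $x'>x$, the ratio $W_{x'y}/W_{xy}$ is nondecreasing in $y$, and the transition law from $x'$ stochastically dominates the law from $x$. This remains true when $1$ and $d$ are made absorbing. The resulting transition matrix therefore maps nondecreasing functions to nondecreasing functions. Its iterates on the indicator of $d$ converge to $v$, which proves the claim.

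The vector $\Lambda v$ vanishes at $2,\dots,d-1$, and its entries sum to zero. Its last entry is $I=\sum_yW_{dy}(1-v_y)>0$. Because $\Lambda$ is symmetric,

$$I(\ddot c_d-\ddot c_1)=v^\top\Lambda\ddot c=\sum_{x>y}F_{xy}(v_x-v_y)\ge0.$$

So the span is convex between the exceptional values of $t$. At those values its derivative can only jump upward, since the span is a maximum of finitely many smooth functions. It is therefore convex on $[0,1]$. ∎

**Proof of Theorem 4.2.** Define

$$g_y(u)=h(u-y)+h(y)=\int_0^uh'(y-v)\,dv,\qquad G(u)=\mathbb E_{\sigma'}\,g_{\hat c(\sigma')}(u).$$

The minimizer satisfies $b_{\hat c}=\bar b$. Subtracting this equation at $\sigma_\bot$ from the equation at $\sigma$ gives

$$G(\hat c(\sigma))=\mathbb E_r\mathbb E_{\sigma'}\,g_{R_r(\sigma')}\big(R_r(\sigma)\big).\tag{3}$$

The right side is nonnegative, and $G$ is strictly increasing with $G(0)=0$. So $\hat c\ge0$. Lemma 4.1 then gives $\hat c\le B$.

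Let $\theta=\mathbb E_{\sigma'}h'(\hat c(\sigma'))$, so that $\theta\ge h'(B)$. For $v\ge0$, log-concavity makes $h'(y-v)/h'(y)$ nondecreasing in $y$. Using also $h'(0)=1/2$ and $|(\ln h')'|\le1$, we obtain

$$2h'(v)\le\frac{h'(y-v)}{h'(y)}\le\frac{h'(B-v)}{h'(B)}\le e^v\qquad(0\le y\le B).$$

Multiply by $h'(y)$, integrate over $v\in[0,u]$, and average over $y=\hat c(\sigma')$. This gives

$$2\theta h(u)\le G(u)\le\frac{\theta\,g_B(u)}{h'(B)}\le\theta(e^u-1)\qquad(u\ge0).\tag{4}$$

From here on, $\hat c$ and $\bar R$ denote their values at a fixed segment $\sigma$.

*Upper bound on $\hat c$.* Since $g_y(u)\le u/2$, equations (1), (3) and (4) give $\theta\hat c/\kappa\le G(\hat c)\le\bar R/2$. Hence

$$\hat c\le\frac{\kappa}{2\theta}\,\bar R.\tag{5}$$

*First lower bound.* Let $u,y\in[0,B]$. The value $g_y(u)$ integrates the even, unimodal function $h'$ over an interval of length $u$ centered at $y-u/2$. Since $|y-u/2|\le B-u/2$, we have $g_y(u)\ge g_B(u)$.

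The function $g_B$ is increasing and convex on $[0,B]$, with $g_B(0)=0$. By (3) and Jensen's inequality, $G(\hat c)\ge g_B(\bar R)$. Set $\lambda=h'(B)/\theta\le1$. Then (4) gives $g_B(\hat c)\ge\lambda g_B(\bar R)\ge g_B(\lambda\bar R)$, so

$$\hat c\ge\frac{h'(B)}{\theta}\,\bar R.\tag{6}$$

*Second lower bound.* In (3), keep only the segments $\sigma'$ with $R_r(\sigma')=0$. Since $g_0=h$, this gives $G(\hat c)\ge p\bar R/(2\kappa)$. By (4), $\hat c\ge\ln(1+z)$, where $z=p\bar R/(2\kappa\theta)$.

The equation $b_{\hat c}(\sigma_\bot)=\bar b(\sigma_\bot)$ implies $\mathbb E_{\sigma'}h(\hat c(\sigma'))\le1-p$. On $[0,\infty)$ we have $h'=(1-h^2)/2\ge(1-h)/2$, so $\theta\ge p/2$. Thus $z\le B/\kappa<2$, and $\ln(1+z)\ge z/2$ in this range. Hence

$$\hat c\ge\frac{p}{4\kappa\theta}\,\bar R.\tag{7}$$

The coefficient in (5) exceeds that in (6) by the factor $\kappa/(2h'(B))=\kappa\cosh^2(B/2)$. It exceeds that in (7) by the factor $2\kappa^2/p$. Lemma 3.1 completes the proof. ∎

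**The role of the idle segment.** The idle segment only fixes the additive constant in $\hat c$. As $\mu(\sigma_\bot)\to0$, bounds (5)–(7) pass to a subsequential limit, which is a fit to the remaining segments. When all trajectories have the same length, a multiple of $n$, the additive constant does not affect planning. In that case the theorem holds even if the idle segment is never shown.

## 5 Selecting segment pairs

Both guarantees above use comparisons between segments with different start states. Preference datasets for language models usually compare two continuations of one prompt. We call a learner **same-start** if it sees only pairs that share a start state.

To make the negative results stronger, we let each annotator answer up to $k$ adaptively chosen comparisons, with labels independent given the annotator. The probability of any transcript is determined by the moments

$$\mathbb E_r\prod_{j=1}^{l}h\big(R_r(\sigma_j)-R_r(\sigma_j')\big),\qquad l\le k.\tag{8}$$

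We give the learner all these moments exactly, as it would learn them from unlimited annotators.

### 5.1 Same-start comparisons cannot locate disagreement.

**Theorem 5.1 (Same-start learners have no finite ratio).** For every $n$, $k$, $B$ and $\varepsilon\in(0,1)$, there is a deterministic MDP with the following property. For every same-start learner, some $B$-bounded population of regret annotators has $L^*\le\varepsilon B$ and $\mathbb EL(\hat\pi)\ge(1-\varepsilon)^2B$.

**Proof.** We first construct two distributions with matching moments. For an integer $T\ge2$, let $w_j=T^j$ for $0\le j\le2k$, and let $K=T^{2k}$. By Lagrange interpolation, every polynomial $q$ of degree at most $2k$ satisfies

$$q(0)=\sum_j\lambda_jq(w_j),\qquad\lambda_j=\prod_{l\ne j}\frac{w_l}{w_l-w_j}.$$

As $T\to\infty$, $\lambda_0\to1$ and every other $\lambda_j\to0$. Move the terms with negative coefficients to the left side and normalize. For large $T$, this gives distributions $\nu_-$ and $\nu_+$ on $\{0,\dots,K\}$ with equal moments up to order $2k$, such that $\nu_-(0)\ge1-\varepsilon$ and $\nu_+(0)=0$.

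The start state offers $M\ge1/\varepsilon$ corridors of $n$ forced moves. Each leads to a room with $K$ terminating actions. Independently for each room, an annotator draws a number $w$ and then a uniformly random set of $w$ favorite actions. If $w\ge1$, favorites have regret $0$ and the other actions have regret $B$. If $w=0$, all actions have regret $0$. Regret is zero outside the rooms. One hidden room uses $w\sim\nu_-$, and the others use $w\sim\nu_+$.

Each room action has mean regret $B(\Pr[w\ge1]-\mathbb Ew/K)$. In the hidden room this is at most $\varepsilon B$. In the others it is at least $(1-\varepsilon)B$, because $\mathbb E_{\nu_+}w=\mathbb E_{\nu_-}w\le\varepsilon K$.

Two segments with a common start either contain no room action or contain actions from the same room. Their regret difference depends only on which of those two actions are favorites. Each moment (8) therefore factors over rooms, and each factor involves at most $2k$ actions.

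The probability of any pattern of favorites among those actions is a polynomial in $w$ of degree at most $2k$ (the symmetrization of Minsky & Papert, 1969). So the data do not depend on which room is hidden. For some choice of hidden room, the learner enters it with probability at most $1/M\le\varepsilon$. ∎

### 5.2 With two actions, same-start comparisons need exponentially more labels per annotator.

Theorem 5.1 uses many actions. With two actions, additional labels help, but slowly. Let $n=1$, and let $\Delta(H,k)$ be the least worst-case value of $\mathbb EL(\hat\pi)-L^*$ for a same-start learner. The worst case is over $B$-bounded populations and MDPs of horizon $H$ with at most two actions per state.

**Theorem 5.2 (The cost of same-start comparisons).** For fixed $B$, as $H$ and $k$ both tend to infinity,

$$\Delta(H,k)=\big(2\beta_*\tanh(B/2)+o(1)\big)\frac Hk,$$

where $\beta_*=0.2801\ldots$ is Bernstein's constant.

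The proof uses moment matching, as in the estimation of absolute values (Cai & Low, 2011). It relies on three classical facts about the best uniform error $E_k(f)$ in approximating a continuous $f$ on a compact interval by polynomials of degree at most $k$ (see DeVore & Lorentz, 1993).

- On $[-1,1]$, $kE_k(|t|)\to\beta_*$ (Bernstein, 1914).
- If $f$ is twice continuously differentiable, then $E_k(f)=O(k^{-2})$ (Jackson's theorem).
- There are finitely supported probability measures $\nu_\pm$ on the interval with equal moments up to order $k$ and $\int f\,d(\nu_+-\nu_-)=2E_k(f)$ (Chebyshev duality).

**Proof.** Let $\tau=h(B)$, and let $e_k=E_k(|\operatorname{artanh}t|)$ on $[-\tau,\tau]$. The function $|\operatorname{artanh}t|-|t|$ is twice continuously differentiable. Hence $e_k=(\beta_*\tau+o(1))/k$.

At a state with actions $a$ and $a'$, set $t=h(R_r(s,a)-R_r(s,a'))$. One of the two regrets is zero, so

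$$R_r(s,a)=|\operatorname{artanh}t|+\operatorname{artanh}t,\qquad R_r(s,a')=|\operatorname{artanh}t|-\operatorname{artanh}t.\tag{9}$$

The learner knows $\mathbb E_rt^l$ for $l\le k$. By polynomial approximation, it can estimate every $\bar R(s,a)$ to within $e_k+O(k^{-2})$. Planning with these estimates gives $\Delta(H,k)\le2H(e_k+O(k^{-2}))$.

For the lower bound, take the measures $\nu_\pm$ for $f=|\operatorname{artanh}t|$ and average each with its reflection about $0$. Their moments still match, and the gap is still $2e_k$.

The MDP begins with a binary tree of depth $D=\lceil\log_2H\rceil$, in which all regrets are zero. Each leaf starts a chain of $H-D$ states, each with two actions that move forward. At each chain state, an annotator independently draws $t$ and has the regrets in (9). One hidden chain uses $\nu_-$, and the others use $\nu_+$.

By independence and moment matching, the data (8) do not depend on which chain is hidden. By symmetry, both actions at a state using $\nu$ have mean regret $\int f\,d\nu$. So every other chain is worse than the hidden one by $2e_k(H-D)$. It follows that $\Delta(H,k)\ge(1-2^{-D})\,2e_k(H-D)$. ∎

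Comparisons with the idle segment remove the absolute value in (9). Repeating such a comparison reveals the moments of $t=h(R_r(\sigma))\in[0,\tau]$, a standard device (Tian et al., 2017). Now $R_r(\sigma)=2\sum_{j\text{ odd}}t^j/j$, and truncation at degree $k$ underestimates this by at most $B\tau^k$. Planning with the truncated series gives $L(\hat\pi)-L^*\le HB\tau^k$.

For fixed $B$, excess regret $\varepsilon$ therefore takes $O(\log(H/\varepsilon))$ labels per annotator when start states may differ, and $\Theta(H/\varepsilon)$ when they must agree.

## 6 Conclusion

Pooling strengthens one argument of Knox et al. (2022) and reverses another. Regret is a desirable way for people to give preferences, because nonnegative terms with a shared zero can be pooled and summed with bounded relative error. But a population of regret annotators does not behave like a single regret annotator. At contested states, every action has positive mean regret, and the regret model cannot represent that.

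These results suggest a procedure for annotators who judge by regret. Show them short segments, compare segments across different start states, fit a cost without normalizing it at each state, and plan with that cost.

## Appendix A: Limitations

The analysis is normative. It assumes that annotators follow the logistic regret model exactly, and we have not tested the resulting recommendations on people. Each annotator's reward is measured in units of that annotator's preference noise, so the objective gives more weight to more consistent annotators. The ratio compares mean regrets, and it says little when $L^*$ is close to the regret of the worst policy.

Theorem 4.2 concerns infinite data and an unrestricted cost for each segment. It does not cover restricted reward features. It also does not extend to rewards fitted additively across longer segments under arbitrary sampling, as the following example with $n=2$ shows.

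Take a chain of three states with free forward actions $a_1,a_2,a_3$. The last two states also have forward actions $a_2',a_3'$, which cost $u>0$ to half the annotators and nothing to the rest. The first state has an exit $e$ that costs everyone $\varepsilon$. Support $\mu$ on $\sigma_\bot$ and the six padded segments $e$, $a_3$, $a_3'$, $a_2a_3$, $a_2'a_3'$ and $a_1a_2'$. Additive costs can take any values on these six segments. As $\mu(\sigma_\bot)\to1$, their fitted costs therefore tend to $h^{-1}(\mathbb E_rh(R_r(\sigma)))$.

Write $f_j=h^{-1}(h(ju)/2)$. The fitted cost of the unanimously optimal path $a_1a_2a_3$ tends to $2f_1-f_2$. This is positive, because with $t=h(u)$ we have $h(2f_1)=t/(1+t^2/4)>t/(1+t^2)=h(f_2)$. For small $\varepsilon$, the additive learner takes the exit even though $L^*=0$.
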